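# Optimal Feature Differential Privacy for Over-the-Air Collaborative Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air collaborative inference, edge devices decide at random whether to transmit, and each active device sends its feature together with its own Gaussian noise. Seif, Nie, Goldsmith and Poor stated a privacy bound for this scheme that does not involve the feature dimension. We replace it by an explicit guarantee for heterogeneous sampling probabilities, noise levels and clipping thresholds. We also prove a converse that matches this guarantee, including the leading constant, in the small-leakage regime. The leakage is governed by a quadratic program that measures how well the random participation of the other devices hides the protected one. For identical devices we obtain the asymptotic leakage in every dimension. In low dimension, with $K$ devices and $\delta=1/K$, half of the previously prescribed noise variance suffices. In high dimension the earlier bound is not valid, and our formula gives the correct value.

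## I. Introduction

Multi-view sensing systems combine features extracted by many edge devices. A wireless multiple-access channel can do the pooling itself, since simultaneous transmissions arrive as a sum. This helps privacy in two ways. The noise added by each device protects all the others, and the server is not told which devices were active. Seif *et al.* [1] combined these effects in a guarantee for *feature differential privacy* (DP), which is their Theorem 1.

The two effects interact. A device that transmits changes both the mean and the variance of the received signal, and a long feature vector lets the server estimate the variance accurately. The random participation of the other devices can conceal the change in variance, but those devices also move the mean. This paper determines the resulting leakage for the transmission scheme of [1], without modifying the scheme.

### A. More Related Works

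Amplification by wireless aggregation was studied in [2] and combined with user sampling in [3]. The proof in [1] follows [3]: it bounds the aggregate noise from below and then invokes the Gaussian mechanism. The schemes in [4], [5] instead keep the total noise constant, which requires the devices to know how many of them are active. The follow-up work [6] considers feature reconstruction by an eavesdropper.

For noise of fixed variance, the exact Gaussian privacy profile is given in [7] and tight amplification by sampling in [8]. We use the sampling identity of [8]. The gain from replacing $\log(1/\delta)$ by a smaller logarithm is already present in the profile of [7]. Fixed-size sampling doubles the effective sensitivity under removal [9], Ganesh [10] analyzes truncated batches by a swapping argument, and Feldman *et al.* [11] study amplification when batch counts are observable. The upper bound in our Theorem 3 is an application of this known swapping argument. Our main theorems concern a different situation: the noise levels are unequal, and participation is seen only through a noisy estimate of their sum.

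### B. Contributions

1. We prove a non-asymptotic privacy guarantee in terms of an *effective sensitivity* $\theta$ (Theorem 1).
2. We show that the smallest valid privacy parameter of device $k$ is asymptotic to $p_k\theta\sqrt{2\log(p_k\theta/\delta)}$ (Theorem 2). The range of dimensions covered cannot be enlarged in order (Proposition 1).
3. For identical devices, we find the exact worst case over dimensions at every network size (Theorem 3), and the asymptotic leakage in every dimension (Theorem 4). This shows where the bound of [1] is loose and where it fails.

### C. Paper Organization

Section II gives the model, and Section III the general results. Section IV treats identical devices. Section V contains numerical examples, and Section VI concludes. The main proofs are in the appendices.

**Notation:** Logarithms are natural, $x_+=\max\{x,0\}$, and $\phi$ is the standard normal density. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. The vectors $\mathbf G,\mathbf G'$ are standard Gaussian in $\mathbb R^r$, independent of each other and of everything else.

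## II. System Model & Problem Statement

### A. Transmission Model

Device $i\in[K]$ encodes its feature in $\mathbb R^r$, clips it to norm $C_i$ and multiplies it by a weight $w_i$. The result is a vector $\mathbf v_i$ with $\|\mathbf v_i\|\le a_i\triangleq w_iC_i$. The device is active when $\tau_i\sim\operatorname{Bern}(p_i)$ equals one, and it then adds noise $\mathbf n_i\sim\mathcal N(0,s_i\mathbf I_r)$, where $s_i=\sigma_i^2$.

As in the analysis of [1], all signals are aligned to a common gain $\gamma$. After dividing by $\gamma$, the server holds

$$\mathbf y=\sum_{i=1}^K\tau_i(\mathbf v_i+\mathbf n_i)+\mathbf n_0,\qquad \mathbf n_0\sim\mathcal N(0,s_0\mathbf I_r),\tag{1}$$

where $s_0=\sigma_m^2/\gamma^2>0$ accounts for receiver noise. All the random variables are independent.

### B. Privacy Model

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all measurable $S$.

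Fix a device $k$ with $a_k>0$, and let $0<\delta<p_k$. Following [1, Appendix A], we compare the law $P$ of (1) with its law $Q$ when device $k$ is absent.

**Definition 1.** Device $k$ has *$(\epsilon,\delta)$-feature DP* if $P$ and $Q$ are $(\epsilon,\delta)$-close for all admissible $\mathbf v_1,\dots,\mathbf v_K$. The infimum of such $\epsilon\ge0$ is denoted by $\epsilon_k^*(\delta)$.

For $\gamma=1$, Theorem 1 of [1] asserts that $\epsilon_k^*(\delta)$ is at most

$$\epsilon_k^{\rm old}=\log\Big[1+\frac{p_k}{1-\delta'}\Big(e^{a_k\sqrt{2\log(1.25/\delta'')/(\bar\mu-t)}}-1\Big)\Big].\tag{2}$$

Here $\delta=\delta'+p_k\delta''/(1-\delta')$, $\bar\mu=\sum_ip_is_i$, and $t$ is a Bernstein deviation bound for $\sum_i\tau_is_i$ at level $\delta'$.

## III. Main Results & Discussions

### A. Feature Differential Privacy Analysis

Put $n=\sum_{i\in[K]}p_i$, $\nu_i=p_i(1-p_i)$, $s_*=\max_{i\in[K]}s_i$, and

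$$\delta_0=\frac{\delta}{p_k},\qquad L=4+\Big\lceil\log\frac{1+n}{\delta_0}\Big\rceil.$$

From now on, $\sum_i$ runs over $i\in[K]\setminus\{k\}$. The mean noise level without device $k$, and a high-probability lower bound on that noise level, are

$$\bar V=s_0+\sum_ip_is_i,\qquad V_0=\bar V-\sqrt{2L\textstyle\sum_i\nu_is_i^2}-Ls_*.$$

We assume $V_0>0$ whenever $V_0$ is used.

**Definition 2 (Effective Sensitivity).** Let $\theta>0$ be given by

$$\theta^2=\min_{\lambda_i\ge0}\left\{\sum_i\frac{\lambda_i^2}{\nu_i}+\frac{(a_k+\sum_i\lambda_ia_i)^2}{V_0}+\frac{r\,(s_k-\sum_i\lambda_is_i)^2}{2V_0^2}\right\}.\tag{3}$$

Indices with $\nu_i=0$ are omitted from all expressions involving $\lambda_i$.

One may read $\lambda_i$ as extra participation of device $i$ that imitates the presence of device $k$. The first term is the cost of this extra participation. The second is the worst-case mismatch in the mean, and the third is the remaining mismatch in the variance. The construction is analogous to efficient Fisher information in the presence of nuisance parameters [12].

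Finally, define

$$\eta_i^2=\frac{a_i^2}{V_0}+\frac{rs_i^2}{2V_0^2},\qquad\eta=\max_{i\in[K]}\eta_i,\qquad\omega=2\eta\sqrt L+\frac{8Ls_*}{V_0},$$

and $\ell=\max\{1,\log(8\theta/\delta_0)\}$. Note that $a_k/\sqrt{V_0}\le\theta\le\eta_k$.

**Theorem 1 (Privacy Guarantee).** Device $k$ has $(\epsilon_k,\delta)$-feature DP with

$$\epsilon_k=\log\big[1+p_k(e^x-1)\big]$$

for either of the following choices of $x$.

(a) If $\omega\le1/2$, one may take

$$x=(1+2\omega)\,\theta\sqrt{2\ell}+\ell s_k/V_0.\tag{4}$$

(b) With no condition on $\omega$, and with $y=\log(2/\delta_0)$, one may take

$$x=\eta_k^2/2+\eta_k\sqrt{2(1+s_k/V_0)y}+ys_k/V_0.$$

Part (b) comes from revealing the participation of the other devices. Part (a) exploits the fact that it is hidden, and the next theorem shows that it does so optimally.

**Theorem 2 (Optimality).** Consider any sequence of systems and values of $\delta$ for which $\omega\to0$, $\ell\to\infty$ and $\sqrt L\,s_k/V_0=o(\theta)$. Then

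$$\epsilon_k^*(\delta)=(1+o(1))\;p_k\theta\sqrt{2\log\frac{p_k\theta}{\delta}}.\tag{5}$$

The third hypothesis follows from the first if $a_k/\sigma_k$ is bounded away from zero, or if $r/L\to\infty$.

### B. Role of the Feature Dimension

Suppose that $s_0$ and all $a_i,s_i$ are of constant order, that the $p_i$ are bounded away from one, and that $\delta_0$ is polynomially small in $n$. Then $\omega\to0$ exactly when $r=o(n^2/\log n)$. Choosing $\lambda_i\propto\nu_i$ with $\sum_i\lambda_is_i=s_k$ shows that $\theta=O(n^{-1/2})$. In contrast, $\eta_k$ has order $\sqrt r/n$ for $r\ge n$. Hidden participation therefore gains a factor of order $\sqrt{r/n}$.

The restriction on $r$ is necessary.

**Proposition 1.** Let $p_i=1/2$ and $a_i=1$ for all $i$. Let $s_k=1/2$, let $s_0$ and all other $s_i$ equal $1$, and take $\delta=1/K$. If $r\ge80K^2/\log K$, then $\epsilon_k^*(\delta)\ge K^{-0.494}$ for large $K$. The right side of (5) is only $O(\sqrt{\log K/K})$.

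**Remark 1 (Replacing a feature).** One could instead let device $k$ keep transmitting noise and replace $\mathbf v_k$ by another admissible vector $\mathbf v_k'$, for instance zero. Let $d=\|\mathbf v_k-\mathbf v_k'\|/\sqrt{V_0}$ and $\ell'=\max\{1,\log(8d/\delta_0)\}$. When $\omega\to0$, the two output laws are $((1+o(1))p_kd\sqrt{2\ell'},\delta)$-close. This follows from Theorem 1(a); see Appendix A-F.

## IV. Private Transmission with Identical Devices

Let $p_i=p<1$, $a_i=a$ and $s_i=\sigma^2>0$ for all $i\in[K]$. No restriction on the dimension is needed in this case. Write

$$b_j=\binom{K-1}{j}p^j(1-p)^{K-1-j},\qquad\Delta_j=\frac{2a}{\sqrt{s_0+j\sigma^2}},$$

with $b_{-1}=b_K=0$, and let $\Psi_\Delta(A,B)=\int(A\phi(z-\Delta)-B\phi(z))_+\,dz$.

**Theorem 3 (Exact Dimension-Free Guarantee).** For every $K$ and $\epsilon\ge0$, the smallest $\delta$ such that $P,Q$ are $(\epsilon,\delta)$-close for all admissible features in all dimensions is

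$$\max\Big\{\sum_{j=0}^K\Psi_{\Delta_j}\big(pb_{j-1},(e^\epsilon-1+p)b_j\big),\ \sum_{j=0}^K\Psi_{\Delta_j}\big((1-e^\epsilon(1-p))b_j,\,e^\epsilon pb_{j-1}\big)\Big\}.$$

**Theorem 4 (Leakage in Every Dimension).** Fix $a,\sigma,s_0$ and $q>1/2$, and put $\kappa=a/\sigma$. Suppose that $n=Kp\to\infty$, $p\to p_0\in[0,1)$ and $r/(2n)\to\rho\in[0,\infty]$. For $\delta=pn^{-q}$,

$$\epsilon_k^*(\delta)=(1+o(1))\,p\sqrt{\frac{(2q-1)J(\rho)\log n}{n}},\tag{6}$$

where

$$J(\rho)=\kappa^2+\rho-\frac{(\rho-\kappa^2)_+^2}{\rho+\kappa^2+(1-p_0)^{-1}},\qquad J(\infty)=4\kappa^2+\frac1{1-p_0}.$$

**Remark 2 (Comparison with [1]).** Let $p_0>0$. Since $\delta''\le\delta/p$, the bound (2) is at least $p\kappa\sqrt{2q\log n/n}$. The choice $\delta'=\delta/2$ attains this asymptotically. Hence, with the best split of $\delta$ in (2),

$$\frac{\epsilon_k^*}{\epsilon_k^{\rm old}}\longrightarrow\sqrt{\Big(1-\frac1{2q}\Big)\frac{J(\rho)}{\kappa^2}}.$$

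- If $r=o(n)$, then $J=\kappa^2$ and the improvement is strict for every $q$. For $\delta=1/K$, which is $q=1$, half of the noise variance gives asymptotically the same privacy. This halves the privacy-noise term in the mean squared error that enters the accuracy bound of [1, Theorem 2].
- If the limit exceeds one, then (2) is not a valid guarantee. For $q=1$ this happens exactly when $\rho>\kappa^2$. The reason is that (2) rests on the Gaussian mechanism with equal covariances, while removing a device changes the covariance.

**Remark 3 (A leakage floor).** For every $\kappa$, we have $J(\rho)\ge\rho/(1+(1-p_0)\rho)$. Once $r$ is comparable to $n$, raising the common noise level cannot make the constant in (6) arbitrarily small.

## V. Numerical Examples

*A large network.* Take $K=10^6$, $p=1/2$, $a=\sigma=s_0=1$, $r=784$ and $\delta=10^{-5}$. Then $L=28$, $V_0\approx496231$, $\theta\approx1.420\times10^{-3}$ and $\omega\approx0.0155$. Theorem 1(a) gives $\epsilon_k<2.7\times10^{-3}$, while (2) exceeds $3.3\times10^{-3}$ for every split of $\delta$.

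*A small network with long features.* Use in (1) the values $K=12$, $p=0.9$, $s_0=s_i=0.1$ and $r=512\cdot7\cdot7$ from the experiments of [1]. Set all features to zero and let $S=\{\|\mathbf y\|^2>1.28r\}$.

Under $Q$ the conditional variance is at most $1.2$. Under $P$ it equals $1.3$ with probability $0.9^{12}$. The Chernoff bound $\exp[-\frac r2(z-1-\log z)]$ for the tail of $\chi_r^2/r$ beyond $z$ gives $Q(S)\le e^{-26.69}$ and $P(S)\ge0.21$. Thus $\epsilon_k^*(0.01)>25$, however small the clipping thresholds are.

## VI. Conclusions & Future Work

We gave an explicit privacy guarantee for over-the-air feature pooling with self sampling and proved that its leading constant is optimal. The analysis assumes exact channel alignment and sampling that does not depend on the features. The optimality in Theorem 2 is asymptotic and concerns small leakage. Feature-dependent sampling, and a full description for unequal noise levels beyond dimension $n^2/\log n$, are not treated here.

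## References

[1] M. Seif, Y. Nie, A. J. Goldsmith, and H. V. Poor, "Collaborative inference over wireless channels with feature differential privacy," arXiv:2410.19917, 2024.

[2] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," in *Proc. IEEE ISIT*, 2020.

[3] M. S. E. Mohamed, W.-T. Chang, and R. Tandon, "Privacy amplification for federated learning via user sampling and wireless aggregation," arXiv:2103.01953, 2021.

[4] B. Hasırcıoğlu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," in *Proc. IEEE ICASSP*, 2021.

[5] S. F. Yilmaz, B. Hasırcıoğlu, L. Qiao, and D. Gündüz, "Private collaborative edge inference via over-the-air computation," arXiv:2407.21151, 2024.

[6] M. Seif, M. Egan, A. J. Goldsmith, and H. V. Poor, "Adversary-aware private inference over wireless channels," arXiv:2510.20518, 2025.

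[7] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *Proc. ICML*, 2018.

[8] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018.

[9] C. J. Lebeda, M. Regehr, G. Kamath, and T. Steinke, "Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition," arXiv:2405.20769, 2024.

[10] A. Ganesh, "Tighter privacy analysis for truncated Poisson sampling," arXiv:2508.15089, 2025.

[11] V. Feldman, A. McMillan, and K. Talwar, "Counting on dummies: Privacy amplification with observable counts and truncated batches," arXiv:2610.42139, 2026.

[12] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

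[14] *NIST Digital Library of Mathematical Functions*, §§2.10 and 24.8.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[16] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

## Appendix A: Proof of Theorem 1

Let $\mathbf M=\sum_i\tau_i\mathbf v_i$ and $V=s_0+\sum_i\tau_is_i$. Then $Q$ is the law of $\mathbf M+\sqrt V\mathbf G$, and

$$P=(1-p_k)Q+p_kQ_1,$$

where $Q_1$ is the law of $\mathbf M+\mathbf v_k+\sqrt{V+s_k}\,\mathbf G$.

### A. Sampling and Concentration

**Lemma 1** (cf. [8]). Let $e^\epsilon=1+p_k(e^x-1)$ with $x\ge0$. If $Q_1,Q$ are $(x,\delta_0)$-close, then $P,Q$ are $(\epsilon,\delta)$-close. Conversely, the latter property implies $Q_1(S)\le e^xQ(S)+\delta_0$ for all $S$.

*Proof.* The identity $P-e^\epsilon Q=p_k(Q_1-e^xQ)$ gives the converse and one of the two required inequalities. For the other, put $c=1-p_k+p_ke^{-x}$. Then $P(S)\ge cQ(S)-e^{-x}\delta$. Now use $c\ge e^{-x}$ and $ce^\epsilon\ge1$. ∎

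Call $X$ *$(\vartheta,c)$-sub-gamma* if

$$\log\mathbb Ee^{wX}\le\frac{w^2\vartheta^2}{2(1-c|w|)}\qquad\text{whenever }c|w|<1.$$

For such $X$, either sign, and $y>0$,

$$\Pr(\pm X>\vartheta\sqrt{2y}+cy)\le e^{-y},\qquad\mathbb E(\pm X-\vartheta\sqrt{2y}-cy)_+\le\Big(\frac{\vartheta}{\sqrt{2y}}+c\Big)e^{-y}.\tag{7}$$

The first bound is in [13, §2.4], and the second follows by integrating it. We use two examples.

- A sum of independent centered variables, each bounded in absolute value by $B$, with total variance at most $\vartheta^2$, is $(\vartheta,B/3)$-sub-gamma [13, §2.8].
- The variable

$$H=\boldsymbol\alpha^T\mathbf G+\tfrac\beta2(\|\mathbf G\|^2-r)\tag{8}$$

is $(\sqrt{\|\boldsymbol\alpha\|^2+r\beta^2/2},|\beta|)$-sub-gamma. Indeed,

$$\log\mathbb Ee^{wH}=\frac{w^2\|\boldsymbol\alpha\|^2}{2(1-w\beta)}-\frac r2\big[\log(1-w\beta)+w\beta\big].$$

Since $L/3+2\le L$, the first example gives

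$$\Pr(V<V_0+2s_*)\le e^{-L}.\tag{9}$$

### B. The Minimizer

Let $\lambda$ be the unique minimizer in (3), and put

$$u_1=\frac{a_k+\sum_i\lambda_ia_i}{V_0},\qquad u_2=\frac{r(s_k-\sum_i\lambda_is_i)}{2V_0^2}.$$

**Lemma 2.** We have $u_2\ge0$ and $\lambda_i=\nu_i(u_2s_i-u_1a_i)_+$. Moreover,

$$\theta^2=\sum_i\frac{\lambda_i^2}{\nu_i}+V_0u_1^2+\frac{2V_0^2u_2^2}{r}=u_1a_k+u_2s_k,\tag{10}$$

$$\lambda_i/\nu_i\le\theta\eta,\qquad\textstyle\sum_i\lambda_i\le\theta\sqrt n.\tag{11}$$

*Proof.* The formula for $\lambda_i$ is the first-order optimality condition. If $u_2<0$, it forces $\lambda=0$ and hence $u_2\ge0$, a contradiction.

The first equality in (10) is the definition. The second follows from $\lambda_i^2/\nu_i=\lambda_i(u_2s_i-u_1a_i)$. Finally,

$$\lambda_i/\nu_i\le u_2s_i\le\theta s_i\sqrt{r/2}/V_0\le\theta\eta,$$

and the bound on $\sum_i\lambda_i$ is Cauchy–Schwarz. ∎

### C. Derivatives of Gaussian Probabilities

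Fix a measurable set $S$ and let $F(\mathbf m,u)=\Pr(\mathbf m+\sqrt u\,\mathbf G\in S)$. This function is smooth for $u>0$.

For a direction $\mathbf d=(\mathbf v,s)$, put $\boldsymbol\alpha=\mathbf v/\sqrt{V_0}$ and $\beta=s/V_0$. The density of $\mathcal N(z\boldsymbol\alpha,(1+z\beta)\mathbf I)$ relative to $\mathcal N(0,\mathbf I)$, evaluated at $\mathbf G$, is

$$R(z)=\exp\Big(\frac{zH}{1+z\beta}-\psi(z)\Big),\qquad\psi(z)=\frac{z^2\|\boldsymbol\alpha\|^2}{2(1+z\beta)}+\frac r2\int_0^{z\beta}\frac{w\,dw}{(1+w)^2},\tag{12}$$

with $H$ as in (8). Let $H_j^{\mathbf d}=R^{(j)}(0)$, so that $H_0^{\mathbf d}=1$ and $H_1^{\mathbf d}=H$. Differentiation under the Gaussian integral gives, for $u\ge V_0$,

$$\partial_{\mathbf d}^jF(\mathbf m,u)=\mathbb E\big[\mathbf 1_S\big(\mathbf m+\sqrt{V_0}\,\mathbf G+\sqrt{u-V_0}\,\mathbf G'\big)H_j^{\mathbf d}\big].\tag{13}$$

The weights $H_j^{\mathbf d}$ depend on $\mathbf G$ but not on $(\mathbf m,u)$.

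**Lemma 3.** Suppose $\omega\le1/2$. For $\mathbf d=\mathbf d_i\triangleq(\mathbf v_i,s_i)$ and $1\le j\le L$,

$$\|H_j^{\mathbf d}\|_{L^2}\le1,\qquad|H_j^{\mathbf d}|\le\frac{j!}{j^j}(4\omega)^j\ \text{ on }\{|H|\le\omega\}.$$

Also, $\Pr(|H|>\omega)\le2e^{-2L}$.

*Proof.* On the complex disc $|z|\le j/\omega$ we have $|z\beta|\le1/8$ and $|z|^2\eta^2\le j/4$. Hence $R$ is analytic there, and

$$\Big|\frac z{1+z\beta}\Big|\le\frac87|z|,\qquad|\psi(z)|\le\frac{32}{49}|z|^2\eta^2\le\frac j6.$$

If $|H|\le\omega$, then $|R(z)|\le e^{(8/7+1/6)j}\le4^j$. The sub-gamma bound for (8) gives

$$\log\|R(z)\|_{L^2}\le\frac{(8/7)^2(j/4)}{1-2/7}+\frac j6\le j\log2.$$

Cauchy's formula on $|z|=j/\omega$ now yields the pointwise bound. With Minkowski's inequality it also yields $\|H_j^{\mathbf d}\|_{L^2}\le(2\omega)^j\le1$. The tail bound is (7) with $y=2L$. ∎

### D. Proof of Part (a)

We interpolate between $Q$ and $Q_1$, and transfer part of the derivative to the participation variables of the other devices. Note that $\omega\le1/2$ implies $\theta\le\eta\le1/8$ and $\ell\le L$.

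For $t\in[0,1]$, define

$$\Xi_t=(\mathbf M+t\mathbf v_k,\,V+ts_k),\qquad f_t=\mathbf 1_S\Big(\mathbf M+t\mathbf v_k+\sqrt{V_0}\,\mathbf G+\sqrt{(V+ts_k-V_0)_+}\,\mathbf G'\Big).$$

Let $A=\{V\ge V_0+s_*\}$ and $g(t)=\mathbb E[\mathbf 1_AF(\Xi_t)]=\mathbb E[\mathbf 1_Af_t]$. By (9),

$$0\le Q(S)-g(0)\le e^{-L},\qquad0\le Q_1(S)-g(1)\le e^{-L}.\tag{14}$$

With $\mathbf d_0=\mathbf d_k-\sum_i\lambda_i\mathbf d_i$, equation (13) gives

$$g'(t)=\mathbb E[\mathbf 1_Af_tH_1^{\mathbf d_0}]+\sum_i\lambda_i\,\mathbb E[\mathbf 1_A\partial_{\mathbf d_i}F(\Xi_t)].\tag{15}$$

**Step 1: Integration by parts for a Bernoulli variable.** The Euler–Maclaurin formula [14] states that, for smooth $\varphi$ on $[0,1]$,

$$\Big|\varphi'(0)-\sum_{j=0}^{L-1}\frac{B_j}{j!}\big(\varphi^{(j)}(1)-\varphi^{(j)}(0)\big)\Big|\le\frac{4\sup|\varphi^{(L)}|}{(2\pi)^{L-1}}.$$

Here $B_0=1$, $B_1=-1/2$, $B_j=0$ for odd $j\ge3$, and $|B_j|/j!\le4(2\pi)^{-j}$ for $j\ge2$. Since $L\ge4$, we have $4(2\pi)^{1-L}\le e^{-L}$.

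For $\nu_i>0$ put $\chi_i=(\tau_i-p_i)/\nu_i$, so that $\mathbb E[\chi_i\varphi(\tau_i)]=\varphi(1)-\varphi(0)$. Set $c_{i1}=p_i-1/2$, and $c_{ij}=B_j/j!$ for $j\ne1$. Since $\mathbb E\varphi'(\tau_i)=\varphi'(0)+p_i(\varphi'(1)-\varphi'(0))$, we obtain

$$\Big|\mathbb E\varphi'(\tau_i)-\sum_{j=0}^{L-1}c_{ij}\,\mathbb E[\chi_i\varphi^{(j)}(\tau_i)]\Big|\le e^{-L}\sup|\varphi^{(L)}|.\tag{16}$$

Define

$$W_i=\sum_{j=0}^{L-1}c_{ij}H_j^{\mathbf d_i},\qquad\widetilde W_i=W_i\,\mathbf 1\{|H_1^{\mathbf d_i}|\le\omega\}.$$

Both are functions of $\mathbf G$ alone. Lemma 3 gives $\|W_i\|_{L^2}\le2$ and

$$|\widetilde W_i|\le1+\frac\omega2+2\sum_{j=2,4,\dots}\Big(\frac{2\omega}\pi\Big)^j\le1+\omega.\tag{17}$$

**Step 2: Transferring the derivative.** We claim that

$$\big|\mathbb E[\mathbf 1_A\partial_{\mathbf d_i}F(\Xi_t)]-\mathbb E[\mathbf 1_Af_t\chi_i\widetilde W_i]\big|\le12e^{-L}.\tag{18}$$

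The event $A_i=\{V-\tau_is_i\ge V_0\}$ contains $A$ and does not depend on $\tau_i$. We pass from the first expectation in (18) to the second in four moves.

1. Replace $A$ by $A_i$. On $A_i$ we have $|\partial_{\mathbf d_i}F(\Xi_t)|\le1$, by (13) and Lemma 3. The error is at most $e^{-L}$.
2. Condition on the other participation variables, within $A_i$, and apply (16) to $\varphi(z)=F(\Xi_t+(z-\tau_i)\mathbf d_i)$. This function does not depend on $\tau_i$. Its variance argument is at least $V_0$, so $|\varphi^{(L)}|\le1$. By (13) we reach $\mathbb E[\mathbf 1_{A_i}f_t\chi_iW_i]$, with error at most $e^{-L}$.
3. Replace $A_i$ by $A$. We have
$$\mathbb E[|\chi_i|\mathbf 1_{A^c}]=\Pr(A^c\mid\tau_i=0)+\Pr(A^c\mid\tau_i=1)\le2\Pr(V<V_0+2s_*).$$
As $W_i$ is independent of the participation variables, the error is at most $4e^{-L}$.
4. Replace $W_i$ by $\widetilde W_i$. Since $\mathbb E|\chi_i|=2$, Cauchy–Schwarz bounds the error by $2\cdot2\cdot\sqrt2\,e^{-L}$.

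Adding the four errors proves (18).

Put $\Lambda=H_1^{\mathbf d_0}+\sum_i\lambda_i\chi_i\widetilde W_i$. From (11), (15), (18) and the definition of $L$,

$$\big|g'(t)-\mathbb E[\mathbf 1_Af_t\Lambda]\big|\le12\theta\sqrt n\,e^{-L}\le\delta_0/16.\tag{19}$$

**Step 3: Concentration of $\Lambda$.** Given $\mathbf G$, the terms $\lambda_i\chi_i\widetilde W_i$ are independent and centered. By (11) and (17), each is bounded by $3\theta\eta/2$, and their total variance is at most $(1+\omega)^2\sum_i\lambda_i^2/\nu_i$.

The variable $H_1^{\mathbf d_0}$ has the form (8). Its variance is at most the sum of the last two terms of (3), and its coefficient $\beta$ equals

$$\beta_0=\Big(s_k-\sum_i\lambda_is_i\Big)\Big/V_0\in\big[0,\ \min\{s_k/V_0,\sqrt2\,\theta\}\big].$$

Taking the expectation of $e^{w\Lambda}$ first conditionally on $\mathbf G$, we find that $\Lambda$ is $((1+\omega)\theta,c)$-sub-gamma with $c=\max\{\theta\eta/2,\beta_0\}$.

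Since $\eta\sqrt\ell\le\omega/2$, the number $x$ in (4) is at least $(1+\omega)\theta\sqrt{2\ell}+c\ell$. Therefore (7) gives

$$\mathbb E(\pm\Lambda-x)_+\le\tfrac52\theta e^{-\ell}\le\tfrac5{16}\delta_0.\tag{20}$$

**Step 4: Integration.** Because $0\le\mathbf 1_Af_t\le1$, inequalities (19) and (20) imply

$$|g'(t)|\le x\,g(t)+\tfrac38\delta_0.$$

Also $x\le\sqrt2\,\omega<1$, so $(e^x-1)/x\le2$. Integrating in both directions gives

$$g(1)\le e^xg(0)+\tfrac34\delta_0,\qquad g(0)\le e^xg(1)+\tfrac34\delta_0.$$

By (14) and $e^{-L}\le\delta_0/4$, the laws $Q_1,Q$ are $(x,\delta_0)$-close. Lemma 1 completes the proof. ∎

### E. Proof of Part (b)

Condition on the participation of the other devices, with $V\ge V_0$. Put $\boldsymbol\alpha=\mathbf v_k/\sqrt V$ and $\beta=s_k/V$. Under $Q_1$, the conditional log-likelihood ratio of $Q_1$ to $Q$ is distributed as

$$\frac{\|\boldsymbol\alpha\|^2}2+\frac r2\big(\beta-\log(1+\beta)\big)+\sqrt{1+\beta}\,\boldsymbol\alpha^T\mathbf G+\frac\beta2(\|\mathbf G\|^2-r).$$

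Under $Q$, its negative is distributed as $\psi(1)-H/(1+\beta)$, by (12). In both cases the constant part is at most $\eta_k^2/2$, and the random part is $(\eta_k\sqrt{1+s_k/V_0},\,s_k/V_0)$-sub-gamma.

By (7), each exceeds $x$ with probability at most $\delta_0/2$. The conditional laws are thus $(x,\delta_0/2)$-close. Average over participation, add the probability (9), and apply Lemma 1. ∎

### F. Proof of Remark 1

Let $P',Q_1'$ correspond to $\mathbf v_k'$, and put $x'=d^2/2+d\sqrt{2\ell'}$. Given participation with $V\ge V_0$, the laws $Q_1,Q_1'$ are Gaussians with equal covariance whose normalized distance is at most $d$. Using $(1-e^{-z})_+\le z_+$, (7) and (9), we see that $Q_1,Q_1'$ are $(x',\delta_0/4)$-close.

Part (a) gives $Q_1'(S)\le e^xQ(S)+\delta_0$, and hence $Q_1'(S)\le e^xP'(S)+\delta_0$. Consequently,

$$P(S)-P'(S)=p_k\big(Q_1(S)-Q_1'(S)\big)\le p_ke^x(e^{x'}-1)P'(S)+\big(e^{x'}-\tfrac34\big)\delta.$$

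The same holds with $P,P'$ exchanged. As $\omega\to0$, both $x$ and $x'$ tend to zero, which gives the claim. ∎

## Appendix B: Proof of Theorem 2

We prove the lower bound under weaker hypotheses, which Theorem 4 will need.

**Lemma 4.** Suppose that $\ell\to\infty$ and

$$\theta\sqrt\ell\to0,\qquad\frac{Ls_*}{V_0}\to0,\qquad\frac{\sqrt L\,s_k}{V_0}=o(\theta),\qquad\sqrt\ell\,\max_i\frac{\lambda_i}{\nu_i}=o(\theta).$$

Then $\epsilon_k^*(\delta)\ge(1-o(1))p_k\theta\sqrt{2\ell}$.

*Proof.* Eventually $\ell\le L$ and $\delta_0=8\theta e^{-\ell}$. Since $\sum_i\nu_is_i^2\le s_*\bar V$, we have $\bar V/V_0\to1$. By (7), outside an event of probability at most $2e^{-L}$,

$$V_0\le V\le(1+o(1))V_0.\tag{21}$$

By passing to subsequences, we may assume that $r/L\to\infty$ or that $r=O(L)$. In the second case $rs_k^2/V_0^2=o(\theta^2)$, so $\theta^2\sim a_k^2/V_0$. We then replace $(\lambda,u_1,u_2)$ by $(0,a_k/V_0,0)$ and omit all terms containing $u_2$ below. In both cases $\lambda_i=\nu_i(u_2s_i-u_1a_i)_+$, and (10) holds up to factors $1+o(1)$.

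**Step 1: The features and the test.** With $\mathbf e_1$ the first coordinate vector, choose

$$\mathbf v_k=a_k\mathbf e_1,\qquad\mathbf v_i=-\min\{a_i,u_2s_i/u_1\}\,\mathbf e_1\quad(i\ne k).$$

Define

$$T(\mathbf y)=u_1y_1+\frac{u_2}{r-1}\sum_{j=2}^ry_j^2-\mathbb E[u_1M_1+u_2V].$$

Couple $\mathbf Y=\mathbf M+\sqrt V\mathbf G\sim Q$ with $\mathbf Y'=\mathbf M+\mathbf v_k+\sqrt{V+s_k}\,\mathbf G\sim Q_1$. Writing $U=\sum_{j\ge2}G_j^2/(r-1)$, we get

$$T(\mathbf Y)=\sum_i\lambda_i\chi_i+u_1\sqrt V\,G_1+u_2V(U-1),\tag{22}$$

$$T(\mathbf Y')-T(\mathbf Y)=u_1a_k+u_2s_kU+u_1\big(\sqrt{V+s_k}-\sqrt V\big)G_1.\tag{23}$$

Outside an event of probability $O(e^{-L})$, we have (21), $|G_1|\le\sqrt{2L}$ and $U\ge1-o(1)$. Since $u_1\sqrt{V_0}\le\theta$, the last term of (23) is then $O(\theta\sqrt L\,s_k/V_0)=o(\theta^2)$. By (10), there is a deterministic $D=(1-o(1))\theta^2$ such that

$$\Pr\big(T(\mathbf Y')<T(\mathbf Y)+D\big)=O(\delta_0).\tag{24}$$

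**Step 2: The tail of the test.** Let $T_0$ be (22) with $V$ replaced by $V_0$. It is a sum of independent centered terms, with total variance $(1+o(1))\theta^2$ by (10). Its Bernoulli terms are uniformly $o(\theta/\sqrt\ell)$. Its terms $G_j^2-1$ have coefficients $O(\theta/\sqrt r)=o(\theta/\sqrt\ell)$.

Put $Z=T_0/(\theta\sqrt{2\ell})$. Expanding each log-moment generating function to second order gives

$$\ell^{-1}\log\mathbb Ee^{\ell wZ}\to w^2/4\qquad\text{for every }w\in\mathbb R.$$

By the Gärtner–Ellis theorem [15, Theorem 2.3.6], this limit implies $\Pr(Z>z)=e^{-(z^2+o(1))\ell}$ for each $z>0$.

Outside an event of probability $O(e^{-\ell})$, we have (21), $|G_1|=O(\sqrt\ell)$ and $|U-1|=O(\sqrt{\ell/r})$. These bounds give $T(\mathbf Y)-T_0=o(\theta\sqrt\ell)$. Hence $\bar F(t)=\Pr(T(\mathbf Y)>t)$ satisfies

$$\bar F(z\theta\sqrt{2\ell})=e^{-(z^2+o(1))\ell}\qquad(0<z<1).\tag{25}$$

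**Step 3: Iterating the privacy inequality.** Suppose that the lemma fails. By Lemma 1 and $\theta\sqrt\ell\to0$, there is a fixed $z_0\in(0,1)$ such that, along a subsequence,

$$Q_1(S)\le e^xQ(S)+\delta_0\quad\text{for all }S,\qquad x=z_0\theta\sqrt{2\ell}.$$

With (24), this gives $\bar F(t-D)\le e^x\bar F(t)+O(\delta_0)$, uniformly in $t$. Iterate $j$ times, as in the proof of group privacy [16]:

$$\bar F(t-jD)\le e^{jx}\big(\bar F(t)+O(\delta_0/x)\big)\le e^{jx}\big(\bar F(t)+O(e^{-\ell})\big).$$

Fix $z_0<z_1<z_2<1$. Take $t=z_2\theta\sqrt{2\ell}$ and $j=\lceil(z_2-z_1)\theta\sqrt{2\ell}/D\rceil$. Then $jx=(2z_0(z_2-z_1)+o(1))\ell$, and (25) yields

$$-z_1^2\le2z_0(z_2-z_1)-z_2^2.$$

This says $z_1+z_2\le2z_0$, a contradiction. ∎

Under the hypotheses of Theorem 2, those of Lemma 4 follow from $\omega\to0$ and (11). In the other direction, (4) gives $x=(1+o(1))\theta\sqrt{2\ell}\to0$. Since $\ell\sim\log(p_k\theta/\delta)$, equation (5) follows.

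It remains to check the last sentence of the theorem. If $a_k/\sigma_k$ is bounded away from zero, then $\theta\ge a_k/\sqrt{V_0}$ gives $\sqrt L\,s_k/(V_0\theta)=O(\sqrt{Ls_k/V_0})\to0$. If $r/L\to\infty$, apply Cauchy–Schwarz to $s_k=\sum_i\lambda_is_i+(s_k-\sum_i\lambda_is_i)$. This gives $s_k^2\le\theta^2(s_*\bar V+2V_0^2/r)$, and the same conclusion follows. ∎

## Appendix C: Proof of Proposition 1

Taking $\lambda_i=1/(2(K-1))$ in (3) shows that $\theta=O(K^{-1/2})$. This bounds the right side of (5).

For the lower bound, set all features to zero and let $f(\mathbf y)=\frac12(1+\cos(2\pi\|\mathbf y\|^2/r))$. Given a total variance $u\le K+1$,

$$\mathbb E\,e^{2\pi\mathrm i\|\mathbf y\|^2/r}=(1-4\pi\mathrm iu/r)^{-r/2}=\exp\Big(2\pi\mathrm iu-\frac{4\pi^2u^2}r+O(K^3/r^2)\Big).$$

The error term tends to zero. Under $Q$ the variance $u$ is an integer, and under $Q_1$ it is an integer plus $1/2$. Therefore

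$$\mathbb E_Qf-\mathbb E_Pf\ge\big(\tfrac12-o(1)\big)e^{-4\pi^2(K+1)^2/r}\ge K^{-\pi^2/20-o(1)}.$$

Since $0\le f\le1$, $(\epsilon,\delta)$-closeness bounds the left side by $e^\epsilon-1+\delta$. The claim follows from $\pi^2/20<0.494$. ∎

## Appendix D: Proof of Theorem 3

For the upper bound, reveal the number $j$ of active devices. It has probability $b_j$ under $Q$ and $b_{j-1}$ under $Q_1$.

For $1\le j\le K-1$, couple the active sets as in [9], [10]. Draw a uniform $j$-subset of the other devices for $Q$, and exchange a uniform member for device $k$ to obtain the set for $Q_1$. The coupled Gaussians have variance $s_0+j\sigma^2$, and their means are at distance at most $2a$.

The function $\Psi_\Delta$ is nondecreasing in $\Delta$, by data processing. Convexity then shows that the two conditional densities $f,f'$, in either order, satisfy

$$\int(Af-Bf')_+\le\Psi_{\Delta_j}(A,B).$$

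For $j\in\{0,K\}$, one of the two probabilities vanishes, and the corresponding term is exact. Apply these bounds to

$$P-e^\epsilon Q=pQ_1-(e^\epsilon-1+p)Q,\qquad Q-e^\epsilon P=(1-e^\epsilon(1-p))Q-e^\epsilon pQ_1,$$

and sum over $j$.

For the lower bound, take $\mathbf v_k=a\mathbf e_1$ and $\mathbf v_i=-a\mathbf e_1$ for $i\ne k$. As $r\to\infty$, the mean of $y_2^2,\dots,y_r^2$ determines $j$ with probability tending to one under both laws. Given $j$, the statistic $(y_1+ja)/\sqrt{s_0+j\sigma^2}$ is $\mathcal N(0,1)$ under $Q$ and $\mathcal N(\Delta_j,1)$ under $Q_1$. Both sums are therefore attained in the limit. ∎

## Appendix E: Proof of Theorem 4

Here $\delta_0=n^{-q}$, $L=O(\log n)$ and $V_0\sim n\sigma^2$. By symmetry and Lemma 2, $\lambda_i=\bar\lambda/(K-1)$ for some $\bar\lambda\in[0,1]$. For finite $\rho$,

$$n\theta^2\to\min_{0\le\bar\lambda\le1}\Big\{\frac{\bar\lambda^2}{1-p_0}+\kappa^2(1+\bar\lambda)^2+\rho(1-\bar\lambda)^2\Big\}=J(\rho).$$

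Dropping the middle term gives the inequality in Remark 3. For $\rho=\infty$, the minimizer in (3) has $\bar\lambda\to1$, and $n\theta^2\to J(\infty)$.

Thus $\ell\sim(q-\frac12)\log n$ and $\lambda_i/\nu_i=O(1/n)$. Lemma 4 gives the lower bound in (6) for every $\rho$. If $\rho<\infty$, then $\omega\to0$, and Theorem 1(a) gives the upper bound.

Now let $\rho=\infty$. Consider two laws of a pair $(N,Z)$:

- Under $\widetilde Q$, $N\sim\operatorname{Bin}(K-1,p)$ and $Z\sim\mathcal N(0,1)$ are independent.
- Under $\widetilde Q_1$, $N-1\sim\operatorname{Bin}(K-1,p)$ and, given $N$, $Z\sim\mathcal N(\Delta_N,1)$.

By the coupling in Appendix D and Lemma 1, it suffices to show that, for each fixed $\zeta>0$, these laws are eventually $(x,n^{-q})$-close with

$$x=(1+\zeta)\sqrt{(2q-1)J(\infty)\log n/n}.$$

The event $E=\{|N-n|\le\sqrt n\log n,\ |Z|\le\log n\}$ fails with probability $o(n^{-q})$ under both laws. On $E$, Taylor expansion gives

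$$\log\frac{d\widetilde Q_1}{d\widetilde Q}=\log\frac{N(1-p)}{(K-N)p}+\Delta_NZ-\frac{\Delta_N^2}2=X+O\Big(\frac{\log^2n}n\Big),$$

where

$$X=\frac{N-(K-1)p}{n(1-p)}+\frac{2\kappa Z}{\sqrt n}.$$

The likelihood ratio tends to one uniformly on $E$. Hence, for large $n$, the additive privacy error in either direction is at most

$$o(n^{-q})+2\,\mathbb E_{\widetilde Q}\big(|X|+n^{-1/2}-x\big)_+.$$

Under $\widetilde Q$, the variable $X$ is $(\sqrt{(J(\infty)+o(1))/n},\,O(1/n))$-sub-gamma. Apply (7) with $y=(1+\zeta)(q-\frac12)\log n$. The expectation is $O(n^{-1/2}e^{-y})=o(n^{-q})$, as required. ∎
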